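# Subspace Clustering in General Position Is NP-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless points in general position on independent subspaces can be segmented in polynomial time by sparse representation, once each subspace has more points than dimensions. We show that, in the worst case, general position alone is not enough. Fix $C$ and $\varepsilon>0$. Unless NP = RP, no efficient algorithm can correctly label a fraction $1/2+\varepsilon$ of the points on two hyperplanes of $\mathbb R^D$, even if each carries at least $CD$ points in general position and the segmentation is unique. It is equally hard to beat random guessing by $\varepsilon$ for a fixed number $n$ of subspaces, any $n-1$ of which are independent, when each has a sublinear surplus of points over its dimension. Finally, with up to $D^\varepsilon$ hyperplanes, the problem remains hard for any fixed polynomial number of points per hyperplane.

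## 1. Introduction

Subspace clustering asks us to split $N$ points into $n$ groups according to the unknown subspaces $S_i$ that contain them. Write $d_i=\dim S_i$, and let $N_i$ be the size of group $i$. The data are in *general position* if any $d_i$ points of group $i$ are linearly independent. The subspaces are *independent* if their *defect* $\sum_i d_i-\dim\sum_i S_i$ is zero.

Elhamifar and Vidal [5] introduced sparse subspace clustering (SSC) to escape the exponential cost of earlier methods, and their guarantee uses exactly these two hypotheses. General position is mild, whereas independence is restrictive. This paper asks whether any efficient algorithm can do without independence.

**Prior work on subspace clustering.** Under both hypotheses, and with $N_i>d_i$, the minimum $\ell_1$ representation of a point uses only points of its own group [5]. The resulting graph can be disconnected within a group [12], but merging components with equal spans gives the exact segmentation [18].

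Guarantees beyond independence need further assumptions. Geometric analyses of SSC constrain the angles between the subspaces and the spread of the points [16]. Algebraic methods [2, 17] need nondegeneracy conditions on polynomial lifts of the data. The cost of Generalized Principal Component Analysis (GPCA) [17] is also exponential when the number and dimensions of the subspaces grow together. Random sampling needs little beyond general position, but its cost is exponential in the dimensions.

Hardness is known for covering points by many lines [10] and for mixed linear regression with two components [19], with no promise of general position. Hardt and Moitra [7] recover one $d$-dimensional subspace from data in general position when it holds more than a fraction $d/D$ of the points. Their lower bound below that fraction assumes the Small Set Expansion hypothesis, and again does not promise general position.

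The closest results in technique concern sparse vectors. Bhattiprolu, Guruswami, Lee and Ren [1] prove inapproximability of the sparsest vector in a real subspace. Kudria and Luo [8] prove randomized NP-hardness of bounded distance decoding at every fixed fraction of the minimum distance, so hardness under a uniqueness promise is not itself new. Clustering adds a further constraint. There are no outliers, so the reduction must put *every* point exactly on one of the subspaces, although it cannot compute them.

**Paper contributions.** We prove three NP-hardness results under randomized reductions. All concern worst-case, noiseless, rational data in general position, with groups of nearly equal size. The parameters $C$, $\varepsilon$ and $\alpha$ are constants.

– For two hyperplanes of $\mathbb R^D$ with at least $CD$ points each, it is hard to label a fraction $1/2+\varepsilon$ of the points correctly (Theorem 1).

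– For fixed $n$, it is hard to label a fraction $1/n+\varepsilon$ correctly even if any $n-1$ of the subspaces are independent, $N_i\ge d_i+N^\alpha$, and the defect is at most $N^{\alpha+\varepsilon}$, where $\alpha\geq 0$ and $\alpha+\varepsilon<1$ (Theorem 2). The sparsest representations segment these data perfectly. Thus no efficient substitute for $\ell_1$ minimization extends the guarantee of [5] even to defect $N^\varepsilon$.

– For $n\le D^\varepsilon$ hyperplanes with at least $D^C$ points each, it is hard to label a fraction $n^{\varepsilon-1}$ correctly (Theorem 3).

Our data points are built from polynomials, and the hidden subspaces are defined by vanishing at the solution $w$ of an NP-hard problem. The main ingredient is a random linear form that always equals $0$ or $1$ at $w$, yet rarely annihilates any false solution of the linearized problem.

Several tools are borrowed. Combining linearization with a random kernel whose subspaces have large supports comes from [1], and descends from locally dense codes [4]. Lemma 1 is an elementary relative of flat extension theorems [3]. The pruning of prefixes in §3.2 comes from work on membership comparable sets [13].

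## 2. Boolean systems and linear functionals

We work over $\mathbb Q$. Ranks of rational matrices are the same over $\mathbb R$, so the conclusions hold there too.

### 2.1. Linearization of a Boolean system

A *system* $E$ is a set of homogeneous equations of degree one or two in $x_0,\dots,x_m$ that includes $x_i^2=x_0x_i$ for $1\le i\le m$. A *solution* is a zero of $E$ with $x_0=1$, and is therefore Boolean. Let $L(E)\subseteq\mathbb Q^{m+1}$ be the subspace defined by the linear equations of $E$.

We reduce from the NP-complete problem 1-in-3-SAT [15], whose clauses are linear equations in Boolean variables. By adding unused variables we may assume that instances are large.

To *isolate* a solution, add the equation $\sum_{i\geq1}\omega_ix_i=\tau x_0$, with each $\omega_i$ uniform in $\{1,\dots,2m\}$ and $\tau$ uniform in $\{0,\dots,2m^2\}$. If solutions exist, the one of minimum $\omega$-weight is unique with probability at least $1/2$ [11]. So exactly one solution survives with probability at least $1/(4m^2+2)$.

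Let $P_k$ be the space of forms of degree $k$. Let $V_k(E)$ be its quotient by the degree-$k$ part of the ideal generated by $E$. For fixed $k$, this quotient can be computed in polynomial time.

Evaluation at a solution is a linear functional on $V_k(E)$. We call a functional *spurious* if it is not in the span of such evaluations. In particular, spurious functionals are nonzero. For a functional $\Lambda$ on $V_k(E)$ and $f\in P_j$, define the functional $f\Lambda$ on $V_{k-j}(E)$ by $(f\Lambda)(g)=\Lambda(fg)$.

**Lemma 1** *Suppose $E$ has at most one solution and $k\ge r+2$. If $\Lambda$ is a spurious functional on $V_k(E)$, then the subspace $Z=\{a\in P_1: a\Lambda\text{ is not spurious}\}$ has codimension at least $r$ in $P_1$.*

**Proof.** Suppose not. The subspace $Z_0=\{a:a\Lambda=0\}$ has codimension at most one in $Z$, hence at most $r$ in $P_1$. Choose $J\subseteq\{1,\dots,m\}$ with $|J|\le r$ such that $x_0$ and the $x_i$, $i\in J$, span $P_1/Z_0$.

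For every $i$, choose a linear form $\ell_i$ in these variables with $x_i-\ell_i\in Z_0$, taking $\ell_i=x_i$ for $i\in J\cup\{0\}$. Since $\Lambda$ vanishes on multiples of elements of $Z_0$,
$$\Lambda(g)=\Lambda\big(g(\ell_0,\dots,\ell_m)\big)\qquad\text{for all } g\in P_k .$$

Modulo the Boolean equations, a form of degree $k$ in the chosen variables is a combination of the monomials $x_0^{k-|I|}\prod_{i\in I}x_i$ with $I\subseteq J$. Such a combination is determined by its values at the points $(1,b)$, $b\in\{0,1\}^J$. Hence there are scalars $\lambda_b$ with
$$\Lambda(g)=\sum_b\lambda_b\,g(p_b),\qquad p_b=\big(\ell_0(1,b),\dots,\ell_m(1,b)\big).$$

Let $\delta_b$ be the product over $i\in J$ of $x_i$ if $b_i=1$, and of $x_0-x_i$ if $b_i=0$. It equals one at $p_b$ and zero at every other $p_{b'}$. For each equation $h=0$ of $E$,
$$0=\Lambda\big(h\,\delta_b\,x_0^{k-|J|-\deg h}\big)=\lambda_b\,h(p_b).$$
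Every $p_b$ with $\lambda_b\ne0$ is therefore a solution. So $\Lambda$ is not spurious, a contradiction. ∎

Call a random linear form $a$ an *$(r,\sigma)$-probe* for $E$ if, for every $r$-dimensional subspace $U\subseteq L(E)$ and every constant $z$,
$$\Pr[a-zx_0\text{ vanishes on }U]\le\sigma .$$
A probe remains a probe when equations are added to $E$.

The space $Z$ in Lemma 1 contains the linear equations of $E$, so its common zero set is a subspace of $L(E)$ of dimension at least $r$. Under the hypotheses of the lemma, a probe therefore satisfies
$$\Pr[(a-zx_0)\Lambda\text{ is not spurious}]\le\sigma. \tag{1}$$

### 2.2. Probes with Boolean values

A form with large random coefficients is a good probe, but it can take many values at the solution, and each value will cost one subspace. For two subspaces we need a probe that takes only two values.

**Lemma 2** *For every fixed $\sigma\in(0,1)$ there are an integer $r$ and a randomized polynomial-time algorithm that maps a 1-in-3-SAT instance to a system $E$ and an efficiently samplable linear form $a$. Every solution of $E$ yields a satisfying assignment. If the instance is satisfiable, then with inverse polynomial probability:*

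1. *$E$ has exactly one solution $w$;*
2. *$a$ is an $(r,\sigma)$-probe for $E$;*
3. *$a(w)\in\{0,1\}$ always, and $\Pr[a(w)=1]\le\sigma$.*

**Proof.** Let the instance have $s$ variables. Define the constants
$$\ell=\lceil4/\sigma^2\rceil,\qquad\kappa=\lceil2\ell/\sigma\rceil,\qquad K=80\kappa^2\ell,\qquad r=6K+6,$$
and the sizes
$$q=20\kappa s,\quad u=2\kappa\ell q=Ks/2,\quad B=s^{6K+4},\quad m=2sB,\quad J=\lceil2\kappa\ln m\rceil .$$
Besides $x_0$, we use $m$ variables $x_{g,\beta,b}$ with $1\le g\le s$, $\beta\in\{0,1\}$ and $1\le b\le B$. Those with the same $(g,\beta)$ form a *class*.

Choose $J$ independent uniformly random maps from these $m$ variables to $\{1,\dots,q\}$, and call their $Jq$ fibers *cells*. Take a prime $p\in[s,2s]$. Let $A$ be a $2u\times m$ matrix with independent entries, each the difference of two independent uniform elements of $\{0,\dots,p-1\}$. In addition to the Boolean equations, impose:

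- $\sum_{\beta,b}x_{g,\beta,b}=x_0$ for each $g$;
- the homogenized clauses, with the $g$-th original variable replaced by $\sum_bx_{g,1,b}$;
- $x_ix_{i'}=0$ for any two distinct variables that share a cell;
- $Ax=0$, where $x=(x_1,\dots,x_m)$.

Finally, add an isolating equation. To sample $a$, pick a uniform cell and sum a uniformly random subset of its variables.

A solution has exactly one nonzero variable for each $g$, and the indices $\beta$ of these variables form a satisfying assignment. Each cell contains at most one of these $s$ variables, and at most a fraction $s/q\le\sigma$ of the cells contain one. This gives property 3.

*Step 1: the cells.* With probability $1-o(1)$ the following hold.

(i) Every set of $2\kappa q$ variables misses at most a fraction $1/\kappa$ of the cells.

(ii) Given a class and fewer than $s$ variables outside it, at least $\sqrt B/2$ members of the class share no cell with any of them.

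For (i), one variable avoids a fixed collection of at least $Jq/\kappa$ cell indices with probability at most $e^{-J/\kappa}$. So (i) fails with probability at most $m^{2\kappa q}\,2^{Jq}e^{-2Jq}\le(2/e)^{Jq}$.

For (ii), condition on the cells of the given variables. The members of the class qualify independently, each with probability at least
$$(1-s/q)^J\ge e^{-J/(10\kappa)}\ge m^{-1/4}\ge B^{-1/2}.$$
By the Chernoff bound, (ii) fails with probability at most $2s(m+1)^se^{-\sqrt B/8}=o(1)$. From now on, fix cells that satisfy (i) and (ii).

*Step 2: the probe property.* The matrix $A$ is uniform modulo $p$. If $u$ of its columns have nullity at least $r$ over $\mathbb Q$, they also do over $\mathbb F_p$. For fixed columns, a union bound over $r$-tuples of independent vectors shows that this has probability at most $p^{ru}p^{-2ru}$. Since $p^r\ge2m$, with probability at least $1-2^{-u}$ it happens for no set of $u$ columns. Assume so.

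Let $U\subseteq L(E)$ have dimension $r$. On $L(E)$, the coordinate $x_0$ is determined by the others, so $U$ projects injectively into $\ker A$. Its support there has more than $u$ elements. Hence some $y\in U$ has at least $u$ nonzero coordinates among $y_1,\dots,y_m$. Take $\ell$ disjoint sets of $2\kappa q$ such coordinates. By (i), a random cell meets all of them with probability at least $1-\ell/\kappa\ge1-\sigma/2$.

In that case $a(y)$ is a random subset sum with at least $\ell$ nonzero terms. By Erdős's inequality [6], such a sum takes any given value, in particular $zy_0$, with probability at most $1/\sqrt\ell\le\sigma/2$. This gives property 2.

*Step 3: existence of a solution.* Fix a satisfying assignment $(\beta_g)$. For $g=1,\dots,s$ in turn, choose a uniform variable of class $(g,\beta_g)$ among those sharing no cell with the earlier choices. Let $\nu$ be the law of the indicator vector $y$ of the chosen variables. The point $(1,y)$ satisfies every equation except possibly $Ax=0$ and the isolating one. By (ii), it makes prescribed choices on a set $G$ of indices $g$ with probability at most $(2/\sqrt B)^{|G|}$.

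Let $\rho_j$ be the probability that $j$ independent entries of $A$ sum to zero. An entry has a nonnegative characteristic function $\varphi$, and $\rho_j=\int_0^1\varphi(2\pi t)^j\,dt$. By Fourier inversion, zero is the most likely value of the sum. By Jensen's inequality, $\rho_j\le\rho_s^{j/s}$ for $j\le s$. A sum of $s$ entries takes at most $2sp$ values, so $\rho_s\ge1/(2sp)\ge s^{-3}$.

Put $X=\nu(\ker A)$, so that $\mathbb EX=\rho_s^{2u}$. Suppose $y$ and $y'$ make the same choice for exactly $i$ indices $g$. Conditioning on the columns used by $y$ gives
$$\Pr[Ay=Ay'=0]\le(\rho_s\rho_{s-i})^{2u}\le(\mathbb EX)^2M^i,\qquad M=s^{3K}.$$
Expand $M^i=\sum_G(M-1)^{|G|}$, where $G$ ranges over the subsets of those $i$ indices, and average over $y,y'\sim\nu$. This gives
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\Big(1+\frac{2M}{\sqrt B}\Big)^s\le e^{2/s}\le2 .$$
Hence $\Pr[X>0]\ge1/2$. With probability $1/2-o(1)$, all three steps succeed. Isolation then gives property 1 with inverse polynomial probability. ∎

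## 3. Hiding a solution in a union of subspaces

In this section, $E$ is a system with a unique solution $w$ and an efficiently samplable $(r,\sigma)$-probe. We first generate points whose labels depend on $w$. We then recover $w$ from weak estimates of the labels.

### 3.1. Generating the data

Let $n\ge2$. A *switch of depth $\mu$* is an efficiently samplable tuple of forms $(f_z)_{z\in\mathbb Z_n}$ of the following shape. Each $f_z$ is a product of between one and $\mu$ factors $a-z'x_0$, with fixed constants $z'$ and independent copies $a$ of the probe. Different $f_z$ may share copies.

We use switches of two kinds. In the *first kind*, exactly one $f_z$ vanishes at $w$. In the *second kind*, exactly one does not. In either case the exceptional index is the *position* of the switch.

Set $k=r+\mu+1$ and $R=(mn)^4$. Take $R$ distinct binary strings of a common length at most $m$. Let $E_j$ be $E$ together with the linear equations stating that $(x_1,x_2,\dots)$ begins with $x_0$ times the $j$-th string. Assume that string $j^*$ is a prefix of $(w_1,\dots,w_m)$. Then $E_{j^*}$ has the unique solution $w$, and the other $E_j$ have none. Applying (1) to one factor at a time gives
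$$\Pr[f_z\Lambda=0]\le\mu\sigma\qquad\text{for every spurious }\Lambda\text{ on }V_k(E_j). \tag{2}$$

Given an integer $c\ge1$, put $D_0=cnR(m+1)^k$ and $D=3D_0$. The ambient space is
$$V=F\oplus\bigoplus_{i\in\mathbb Z_n}\bigoplus_{j=1}^RV_k(E_j)^c,$$
where the padding space $F$ is chosen so that $\dim V=D$. Thus $\dim F\ge2D_0$. We identify $V$ with $\mathbb Q^D$ by choosing a basis in each summand.

For each $l=1,\dots,N$ independently, sample a switch $(f_{l,z})_z$ and independent uniform shifts $t_{l1},\dots,t_{lR}\in\mathbb Z_n$. Define the *block*
$$B_l=F\oplus\bigoplus_{i,j}\big(\text{the multiples of }f_{l,\,i-t_{lj}}\text{ in }V_k(E_j)\big)^c .$$
Let $v_l$ be a combination of a basis of $B_l$, with independent coefficients uniform in $\{1,\dots,2^{3N}\}$. None of this uses $w$ or $j^*$.

The *label* of $l$ is $z_l+t_{lj^*}$, where $z_l$ is the position of its switch. The labels are independent and uniform in $\mathbb Z_n$. Let $\Lambda_i:V\to\mathbb Q^c$ be evaluation at $w$ on summand $(i,j^*)$. Let $\Pi$ be the span of the $nc$ coordinate functionals of these maps.

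**Lemma 3** *Suppose $D\le T\le N$ and $\mu\sigma\le(T/(20N))^2$. With probability at least $1-2^{-D_0}$:*

*(a) For each $i$, we have $\Lambda_i(v_l)=0$ whenever $f_{l,\,i-t_{lj^*}}(w)=0$. Any $c$ or fewer of the remaining vectors $\Lambda_i(v_l)$ are linearly independent.*

*(b) Every functional on $V$ that vanishes at $T$ of the points $v_l$ belongs to $\Pi$ and annihilates some block.*

**Proof.** Put $T'=T-D_0$, so that $T'\ge2D_0$ and $T'\ge2T/3$. We first show that, with high probability, every functional annihilating $T'$ blocks lies in $\Pi$.

Fix $T'$ indices and reveal their blocks in order. Let $W_h$ be the space of functionals that annihilate $F$ and the first $h$ blocks. Then $\dim W_0\le D_0$. If $W_{h-1}\not\subseteq\Pi$, some member of $W_{h-1}$ is spurious on a copy of some $V_k(E_j)$. By (2), the conditional probability that $W_h=W_{h-1}$ is then at most $\mu\sigma$.

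If $W_{T'}\not\subseteq\Pi$, this event must have occurred at least $T'-D_0\ge T'/2$ times. A union bound over those times and over the indices gives a failure probability of at most
$$\binom N{T'}2^{T'}(\mu\sigma)^{T'/2}\le\Big(\frac{3eN\sqrt{\mu\sigma}}{T}\Big)^{T'}\le2^{-2D_0}.$$

Now fix blocks with this property. We use the defect form of Rado's theorem [14, §11.2]; see also [9]. It says that the largest rank of a family $(v_l)_{l\in I}$ with $v_l\in B_l$ is
$$\min_{I'\subseteq I}\Big(\dim\sum_{l\in I'}B_l+|I\setminus I'|\Big). \tag{3}$$

Also, $\Lambda_i(B_l)$ is zero if $f_{l,\,i-t_{lj^*}}(w)=0$, and is all of $\mathbb Q^c$ otherwise. Therefore (a), together with attainment of (3) for every $I$, follows from the nonvanishing of at most $(n+1)2^N$ minors. Each is a nonzero polynomial of degree at most $N$ in the random coefficients. By the Schwartz–Zippel lemma, one of them vanishes with probability at most $(n+1)N2^{-2N}\le2^{-N}$.

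For (b), let $|I|=T$ and let $I'$ attain (3). If $I'$ is empty, the rank is $T\ge D$. If $0<|I'|<T'$, the rank is at least $\dim F+D_0\ge D$. In both cases only the zero functional vanishes at all the points indexed by $I$.

Otherwise $|I'|\ge T'$. The rank of the family is at most the rank of $(v_l)_{l\in I'}$ plus $|I\setminus I'|$. Equality with (3) forces these $v_l$ to span $\sum_{l\in I'}B_l$. A functional vanishing at them annihilates at least $T'$ blocks, and so lies in $\Pi$. ∎

### 3.2. Recovering the solution from a segmentation

The *accuracy* of a labeling with $n$ labels is the fraction of points it labels correctly, maximized over permutations of the labels. The groups are *$\varepsilon$-balanced* if each has between $(1-\varepsilon)N/n$ and $(1+\varepsilon)N/n$ points.

The true labels are correlated with the shifts of the correct prefix. No labeling can be correlated with the shifts of all $R$ prefixes. An accurate labeling therefore lets us discard a wrong prefix.

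**Proposition 1** *Let $k$ and $\varepsilon\in(0,1)$ be constants. Let $n,c,N$ be polynomial in $m$, and assume the hypotheses of Lemma 3. Let $H\subseteq\mathbb Z_n$ be a known set that contains the position of the switch with probability at least $1-\eta$. Suppose a randomized polynomial-time procedure, given $v_1,\dots,v_N$, attains accuracy at least*
$$\frac{|H|}n+\eta+\frac2{mn} \tag{4}$$
*with probability at least $2/3$ whenever (a) and (b) hold and the groups are $\varepsilon$-balanced. Then $w$ can be found in randomized polynomial time with probability $1-o(1)$.*

**Proof.** Start with the list containing the empty string, and repeat the following $m$ times.

1. Replace each string in the list by its two one-bit extensions.
2. While the list has at least $R$ strings:
   - (i) Choose $R$ of them and generate points as in §3.1.
   - (ii) Run the procedure $m$ times, obtaining labelings $g_1,\dots,g_m$. If a run exceeds its time bound or returns no labeling, use an arbitrary one.
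   - (iii) Give string $j$ the score
   $$\max_{h,\pi}\frac1N\,\#\{l:\pi(g_h(l))-t_{lj}\in H\},$$
   where $\pi$ ranges over the permutations of $\mathbb Z_n$.
   - (iv) Delete a string of lowest score.

The scores can be computed by maximum-weight matching, and there are at most $mR$ deletions. At the end we test each remaining string against $E$. It suffices to show that each deletion removes the true prefix with probability $O(2^{-m})$. This is clear if that prefix is not among the chosen strings, so suppose it has index $j^*$. Write $\theta=|H|/n$ and $\Delta=1/(mn)$, and note that $N\ge nR$.

Except with probability $O(2^{-m})$, all of the following hold, by Lemma 3 and the Chernoff–Hoeffding bounds. Statements (a) and (b) are true, the groups are balanced, some run attains (4), and at most $(\eta+\Delta)N$ positions lie outside $H$. Then $j^*$ has score at least $\theta+\Delta$.

Next fix any $m$ labelings and a pair $(h_j,\pi_j)$ for each $j$. Over the choice of shifts, the $RN$ events $\pi_j(g_{h_j}(l))-t_{lj}\in H$ are independent, each with probability $\theta$. At least $(\theta+\Delta)RN$ of them occur with probability at most
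$$e^{-2\Delta^2RN}=e^{-2(mn)^2N}.$$
The number of possible choices is at most $n^{mN}(m\cdot n!)^R\le e^{(mn)^2N}$. So, except with probability $e^{-(mn)^2N}$, some string has score below $\theta+\Delta$, whatever labelings are returned. Hence $j^*$ is not deleted. ∎

## 4. Application to subspace clustering

We say that an accuracy is *NP-hard to attain* on a class of rational data sets if the following would imply NP = RP: a randomized polynomial-time algorithm that, given the points and $n$, attains this accuracy with probability at least $2/3$ on every data set in the class.

Each proof below turns such an algorithm into the procedure required by Proposition 1. This finds a satisfying assignment of any satisfiable 1-in-3-SAT instance with inverse polynomial probability. Assignments can be verified, so repetition gives NP = RP. Throughout, $\varepsilon\in(0,1/4]$ is a fixed rational number.

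### 4.1. Clustering two hyperplanes

For hyperplanes we can promise more than general position. Say that data on hyperplanes of $\mathbb R^D$ are in *strong general position* if any $D$ points that are not all from one group are linearly independent.

Suppose also that each group has at least $nD$ points. Then each group is in general position, no point lies on the hyperplane of another group, and any other hyperplane contains fewer than $D$ points. So the true hyperplanes are the only $n$ hyperplanes that cover the data.

**Theorem 1** *Fix an integer $C\ge2$. Accuracy $1/2+\varepsilon$ is NP-hard to attain on $\varepsilon$-balanced data in strong general position on two hyperplanes of $\mathbb R^D$ with orthogonal normals, with at least $CD$ points on each.*

**Proof.** Apply Lemma 2 with $\sigma=\min\{\varepsilon/2,(60C)^{-2}\}$. The pair $f_0=a$, $f_1=a-x_0$ is a switch of the first kind, with position $a(w)$. Take $n=2$, $c=\mu=1$, $T=D$ and $N=3CD$, so that Lemma 3 applies.

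Assume (a), (b) and balance. Each group has at least $CD$ points. By (a), $v_l$ lies in $S_i=\ker\Lambda_i$ exactly when its label is $i$. The normals are orthogonal because the $\Lambda_i$ use disjoint coordinates.

Suppose $D$ points are dependent. By (b), they are annihilated by a nonzero functional $\sum_i\lambda_i\Lambda_i$ that also annihilates a block. The block is a direct sum over the summands of $V$, so each $\lambda_i\Lambda_i$ annihilates it separately. Only one $\Lambda_i$ does so. The functional is thus a multiple of that $\Lambda_i$, and all $D$ points have label $i$. This proves strong general position.

Finally, take $H=\{0\}$ and $\eta=\sigma$. For large $m$, the accuracy (4) is at most $1/2+\varepsilon$, and Proposition 1 applies. ∎

### 4.2. Clustering nearly independent subspaces

Hyperplanes are far from independent. To reach the opposite extreme, we use a switch of the second kind and let the construction prescribe the linear *relations* among the data points.

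**Theorem 2** *Fix $n\ge2$ and a rational $\alpha\ge0$ with $\alpha+\varepsilon<1$. Accuracy $1/n+\varepsilon$ is NP-hard to attain on $\varepsilon$-balanced sets of $N$ points in general position on $n$ distinct subspaces such that:*

1. *any $n-1$ of the subspaces are independent, and the defect is at most $N^{\alpha+\varepsilon}$;*
2. *$N_i\ge d_i+N^\alpha$ for every $i$;*
3. *every sparsest representation of a point of group $i$ by the other points uses exactly $d_i$ points, all from group $i$.*

By property 3, the points in a sparsest representation span the subspace of the point represented. So $\ell_0$ minimization determines the segmentation.

**Proof.** Apply Lemma 2 with $\sigma=(\varepsilon/(20n))^2/n$. With independent copies $a_0,\dots,a_{n-2}$ of the probe, put
$$f_z=a_0\cdots a_{z-1}(a_z-x_0)\quad(0\le z\le n-2),\qquad f_{n-1}=a_0\cdots a_{n-2}.$$
This is a switch of the second kind and depth $\mu=n-1$. Its position is the first $z$ with $a_z(w)=0$, or $n-1$ if there is none. In particular, the position is $0$ with probability at least $1-\sigma$.

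Set
$$D_1=3nR(m+1)^k,\qquad N=D_1^{\lceil2/\varepsilon\rceil},\qquad c=\lceil N^\alpha\rceil,\qquad T=\lceil\varepsilon N/n\rceil.$$
For large $m$ we have $D=cD_1\le N^{\alpha+\varepsilon}\le T$, so Lemma 3 applies. Compute a rational matrix $Y$ with $N$ columns such that
$$\ker Y=\big\{(\Lambda(v_1),\dots,\Lambda(v_N)):\Lambda\in V^*\big\}.$$
The data are the columns of $Y$, with the same labels as the $v_l$.

Assume (a), (b) and balance, so that $N_i\ge T\ge c$. Let $\mathcal K_i\subseteq\ker Y$ be the subspace arising from the coordinate functionals of $\Lambda_i$. By (a), it has dimension $c$ and is supported on group $i$. Moreover, each of its nonzero vectors has at most $c-1$ zeros in that group. By (b),
$$\text{every vector of }\ker Y\text{ with at least }T\text{ zeros lies in }\textstyle\bigoplus_i\mathcal K_i. \tag{5}$$

By (5), the relations among the points of any $n-1$ or fewer groups form the direct sum of their spaces $\mathcal K_i$. Hence $d_i=N_i-c$, and any $n-1$ of the subspaces are independent. A nonzero relation within group $i$ involves at least $N_i-c+1=d_i+1$ points, which gives general position.

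A functional vanishing at all the $v_l$ lies in $\Pi$ by (b), and is then zero by (a). So $\dim\ker Y=D$, and the defect is
$$(N-nc)-(N-D)=D-nc\le N^{\alpha+\varepsilon}.$$
For large $m$ this is smaller than every $d_i$, so the subspaces are distinct. This proves properties 1 and 2.

A representation of a point of group $i$ is a relation involving that point. By general position, there is one involving exactly $d_i+1$ points. Such a relation in $\bigoplus_{i'}\mathcal K_{i'}$ involves at least $d_i+1$ points of group $i$, so it is not sparsest if it uses another group. By (5), any other relation involves more than $N-T\ge N_i\ge d_i+1$ points. This proves property 3.

Proposition 1, with $H=\{0\}$ and $\eta=\sigma\le\varepsilon/2$, completes the proof. ∎

For $n\ge3$, the surplus of points in Theorem 2 cannot be made quadratic, by the standard lifting idea behind [2, 17]. For each $i$, there are two linear maps that are the identity on $S_i$ and between them annihilate every other subspace. Applying their tensor product shows that the spaces $S_i\otimes S_i$ are independent. Each minimal relation among the lifted points $y\otimes y$ therefore lies in one group. It involves more than $d_i$ points, which span $S_i$. If $N_i>d_i^2$, every group contains such a relation, and Gaussian elimination finds the subspaces one at a time.

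### 4.3. Clustering with polynomially many points

For general arrangements, no fixed polynomial amount of data removes the hardness.

**Theorem 3** *Fix an integer $C\ge2$. Accuracy $n^{\varepsilon-1}$ is NP-hard to attain on $\varepsilon$-balanced data in strong general position on $n\le D^\varepsilon$ hyperplanes of $\mathbb R^D$ with pairwise orthogonal normals, with at least $D^C$ points on each. Here $n$ is part of the input.*

**Proof.** Let $E$ consist of the homogenized clauses of an instance with $m$ variables, the Boolean equations, and an isolating equation. Set
$$Q=m^{8C},\qquad b=\lceil(8C+2)/\varepsilon\rceil,\qquad n=m^b,\qquad r=\max\{5b+7,\lceil b/\varepsilon\rceil\}.$$
Let $a=\sum_{i=1}^ma_ix_i$, with the $a_i$ independent and uniform in $\{0,\dots,Q-1\}$.

An $r$-dimensional space $U$ projects onto a space of dimension at least $r-1$ in the coordinates $x_1,\dots,x_m$. If $a-zx_0$ vanishes on $U$, then a fixed set of $r-1$ coefficients is determined by the others. Hence $a$ is an $(r,Q^{1-r})$-probe.

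The forms $f_z=a-zx_0$, $0\le z<n$, are a switch of the first kind. Its position $a(w)$ always lies in $H=\{0,\dots,Qm-1\}$. Take $c=\mu=1$, $T=D$ and $N=2nD^C$. Then $D=3m^{5b+4}(m+1)^{r+2}$ lies between $m^r$ and $m^{2r}$ for large $m$. Consequently $n\le D^\varepsilon$, and
$$(20N/T)^2\le D^{2C}\le m^{4Cr}\le Q^{r-1}.$$
So Lemma 3 applies.

Under (a), (b) and balance, each group has at least $D^C$ points. Strong general position and orthogonality of the normals follow exactly as in Theorem 1. With $\eta=0$, the accuracy (4) is at most $m^{8C+2}/n\le n^{\varepsilon-1}$, and Proposition 1 applies. ∎

## 5. Conclusions

General position can make a segmentation unique without making it efficiently computable. Unless NP = RP, the distribution-free guarantee of SSC cannot be extended by any efficient algorithm to subspaces of defect $N^\varepsilon$, or to two hyperplanes with any constant oversampling. In both cases, even a constant advantage over guessing is out of reach.

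These are worst-case results in growing dimension. We do not control the conditioning of the data, nor make them generic with respect to higher-degree polynomials, so there is no conflict with [2, 16, 17]. We leave open whether two hyperplanes remain hard with every polynomial number of points, and whether Theorem 2 extends to $N_i\ge2d_i$.

## References

[1] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.

[2] P. Chandra, A. Garg, N. Kayal, K. Mittal, and T. Sinha. Learning arithmetic formulas in the presence of noise: A general framework and applications to unsupervised learning. arXiv:2311.07284.

[3] R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*, 1996.

[4] I. Dumer, D. Micciancio, and M. Sudan. Hardness of approximating the minimum distance of a linear code. *IEEE Trans. on Information Theory*, 2003.

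[5] E. Elhamifar and R. Vidal. Sparse subspace clustering. In *CVPR*, 2009.

[6] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 1945.

[7] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

[8] S. Kudria and J. Luo. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497.

[9] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, 1977.

[10] N. Megiddo and A. Tamir. On the complexity of locating linear facilities in the plane. *Operations Research Letters*, 1982.

[11] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[12] B. Nasihatkon and R. Hartley. Graph connectivity in sparse subspace clustering. In *CVPR*, 2011.

[13] M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 1995.

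[14] J. Oxley. *Matroid Theory*, second edition. Oxford University Press, 2011.

[15] T. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.

[16] M. Soltanolkotabi and E. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 2012.

[17] R. Vidal, Y. Ma, and S. Sastry. Generalized Principal Component Analysis (GPCA). *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 2005.

[18] Y. Wang, Y.-X. Wang, and A. Singh. Graph connectivity in noisy sparse subspace clustering. In *AISTATS*, 2016.

[19] X. Yi, C. Caramanis, and S. Sanghavi. Alternating minimization for mixed linear regression. In *ICML*, 2014.
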